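# Finite-Sample-Based Topological Entropy Estimation and Optimal Stabilizability Test for Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard models of control over rate-limited, noisy or lossy channels, stabilizability is decided by the topological entropy of the plant, the sum of the log-moduli of its unstable eigenvalues. This quantity is normally computed from a model. We consider an unknown $n$-dimensional plant, driven by Gaussian noise of known covariance and observed along one trajectory. We prove that estimating the entropy within $\epsilon$, or deciding stabilizability at margin $\epsilon$, with confidence $1-\delta$ takes
$$\Theta\!\left(\frac{n^2}{\epsilon}+\frac{n\log(1/\delta)}{\epsilon^2}\right)$$
steps, for $n\ge3$ and small $\epsilon,\delta$. The upper bound holds for every state matrix, with universal constants, and is attained without reconstructing that matrix. The lower bound holds for every method and every choice of inputs.

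## I. Introduction

A growing body of work verifies properties of control systems from measurements instead of models [1], [2]. For networked control systems (NCSs), the first property to verify is that the channel is good enough to stabilize the plant.

This paper determines how much data that takes. For a digital channel [3], a power-constrained channel [4], a lossy link to a single actuator [5], [6], and consensus of single-input agents [7], the known conditions compare a network parameter with the *topological entropy*
$$h(A)=\sum_{i=1}^n\log\max\{1,|\lambda_i(A)|\}$$
of the state matrix $A$. This quantity is very sensitive to model errors. Changing one entry of a $20\times20$ Jordan block by $10^{-20}$ can raise it from $0$ to about $0.64$.

The works [8], [9] treat a known plant and an unknown channel. Xu, Guo and Ferrari-Trecate [1] let both be unknown. They test a spectral radius condition by identifying $A$ from $N$ trajectories and applying an eigenvalue perturbation bound. They suggest the same approach for determinant conditions, and they ask for spectral estimates that bypass identification. The identification route meets two obstacles. First, its eigenvalue error bounds decay like $N^{-1/(2n)}$ [1], [10], so they call for exponentially many samples. Second, although least squares on one trajectory works for many plants [11], [12], it is inconsistent for matrices as simple as $2I$ [12], [13]. We know of no earlier sample complexity bound for $h(A)$, over general matrices, that is polynomial in $n$.

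We give a direct estimator whose error after $T$ steps is of order $\sqrt{n/T}+n^2/T$. The bound does not depend on the norm, eigenvalues or Jordan structure of $A$, and the normalized error is asymptotically Gaussian uniformly over all matrices. The estimator yields a stabilizability test, and we prove that its sample complexity is optimal in $n$, $\epsilon$ and $\delta$ simultaneously. We also prove that long trajectories are essential: below a length of order $n^2/\epsilon$, exponentially many are needed.

The estimator repeatedly discards every second sample, which is a statistical version of Graeffe's root-squaring method for the Mahler measure [14]. Conditioning on alternate samples comes from Besag's coding method [15], and the log-determinant bias correction is the one studied in [16]. The last stage is a regression backwards in time. Its analysis uses the classical link between entropy and Riccati equations [17], the transient term of frequency-domain identification [18], and the small-ball method [19]. The lower bounds use an integrator chain, as in [20], and the repeated explosive roots of [13].

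Section II formulates the problem. Section III treats entropy estimation, and Section IV the stabilizability test and the lower bounds. Examples and conclusions follow in Sections V and VI.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $e_i$ is the $i$th unit vector. Logarithms are natural, $\psi$ is the digamma function, and $\mathrm{KL}$ is the Kullback–Leibler divergence. The $\kappa_i$ are positive universal constants. The *residual matrix* of the regression of vectors $y_j$ on vectors $d_j$ is $\sum_j(y_j-Fd_j)(y_j-Fd_j)^\top$ at the least-squares coefficient $F$. This $F$ minimizes the sum in the positive semidefinite order.

## II. Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and independent $w_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$. The matrices $A$ and $B$ are unknown and arbitrary. Of $\Sigma$, only the determinant has to be known. Remark 2 shows that this requirement cannot be dropped.

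The first problem is to estimate $h(A)$ from one trajectory of length $T$. The second is to decide whether
$$h(A)<c,\tag{2}$$
where $c>0$ describes the network. We call $|h(A)-c|$ the *margin*. For a channel carrying $R$ bits per step, $c=R\log2$ [3]. For a Gaussian channel, $c=\frac12\log(1+\mathrm{SNR})$ [4].

Our running example is an actuator link with acknowledgments and i.i.d. packet drops. Let $\gamma_t\in\{0,1\}$ indicate reception, with unknown mean $q\in(0,1)$, and suppose $(A,B)$ is stabilizable. Then
$$1-q<e^{-2h(A)}\tag{3}$$
is sufficient for mean-square stabilizability, and it is the exact threshold when $p=1$ [5], [6]. This is (2) with $c=-\frac12\log(1-q)$.

Our estimator uses $u_t=0$. Data collected with $u_0=0$ and i.i.d. inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$ are also covered. In that case $(x_t,u_t)$ is the state of an autonomous system of dimension $n+p$, with the same entropy and with noise covariance $\mathrm{diag}(\Sigma,\sigma_u^2I)$.

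## III. Finite-Sample-Based Entropy Estimation

The estimator has two stages. The first halves the trajectory $K$ times and has an exactly known error distribution. The second treats the remaining $M$ steps. Its error is of order $n$, but it enters with weight $2^{-K}=M/T$. Write $x^k_j=x_{2^kj}$.

---

**Algorithm 1** Finite-Sample-Based Entropy Estimation

**Require:** $\det\Sigma$ and $x_0,\dots,x_T$, where $T=2^KM$ and $M\ge8n$

1. For $k=0,\dots,K-1$, set $N_k=T/2^{k+1}$. Regress the midpoints $x^k_{2j+1}$ on their neighbors $(x^k_{2j},x^k_{2j+2})$, $0\le j<N_k$. From the residual matrix $R_k$, compute
$$\ell_k=\log\det R_k-\sum_{i=0}^{n-1}\Big[\psi\Big(\frac{N_k-2n-i}{2}\Big)+\log2\Big].$$
2. Regress $x^K_j$ on its successor $x^K_{j+1}$, $0\le j<M$. Call the residual matrix $S$.
3. Return
$$\hat h=\tfrac12\log\det\Sigma-\sum_{k=0}^{K-1}2^{-k-2}\ell_k-2^{-K-1}\log\det(S/M).$$

---

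These regressions are almost surely nondegenerate. Indeed, suppose $y_0=0$ and $y_1,\dots,y_{2n}$ have a joint density. The determinant with columns $(y_j,y_{j+1})$, $0\le j<2n$, is a polynomial that does not vanish at $e_1,0,e_2,0,\dots,e_n,0$, so it is almost surely nonzero. Hence the regressors in Step 1 have rank $2n$, and $S\succ0$.

### A. Error Distribution of the Midpoint Regressions

The sequence $(x^k_j)_j$ is itself a trajectory of a linear Gaussian system. Its state matrix and noise covariance are
$$A_k=A^{2^k},\qquad\Sigma_k=\sum_{t<2^k}A^t\Sigma(A^t)^\top.$$
Define
$$H_k=h(A_k)-\tfrac12\log\det\Sigma_k,\qquad\Delta=-\tfrac12\log\det(S/M)-H_K.$$

**Lemma 1.** *For every $A$ and $\Sigma$,*
$$\hat h-h(A)=Z+\frac MT\Delta,\qquad Z=-\sum_{k<K}2^{-k-2}\sum_{i<n}\big(\log X_{k,i}-\mathbb E\log X_{k,i}\big),\tag{4}$$
*where the $X_{k,i}$ are independent chi-square variables with $N_k-2n-i$ degrees of freedom. Moreover,*
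$$\Pr(|Z|\ge z)\le2e^{-Tz^2/(8n)}\qquad\text{for }0\le z\le n.\tag{5}$$

*Proof.* Let $V_k$ be the covariance of $x^k_1$ given $x^k_2$. We compute the determinant of the covariance of $(x^k_1,x^k_2)$ by conditioning in either order. This gives
$$(\det\Sigma_k)^2=\det\Sigma_{k+1}\det V_k.$$
Since $h(A_{k+1})=2h(A_k)$, we obtain $H_k=\frac12H_{k+1}-\frac14\log\det V_k$. Iterating,
$$h(A)=\tfrac12\log\det\Sigma-\sum_{k<K}2^{-k-2}\log\det V_k+2^{-K}H_K.\tag{6}$$

Condition on the whole sequence $x^{k+1}$. By the Markov property, the midpoints $x^k_{2j+1}$ are then independent and Gaussian with covariance $V_k$. Their means are one fixed linear function of their two neighbors. Step 1 is therefore a Gaussian regression with a fixed design of rank $2n$, and $R_k$ is Wishart with scale $V_k$ and $N_k-2n$ degrees of freedom.

This conditional law does not depend on $x^{k+1}$, which determines $R_{k+1},\dots,R_{K-1}$. So the $R_k$ are independent. By Bartlett's decomposition [21, Ch. 7], $\det R_k=\det V_k\prod_{i<n}X_{k,i}$ with independent factors as stated. Since $\mathbb E\log\chi^2_\nu=\psi(\nu/2)+\log2$, subtracting (6) from $\hat h$ gives (4).

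Let $X\sim\chi^2_\nu$ with $\nu\ge4$, and let $|s|\le\nu/4$. By Taylor's theorem, for some $|s'|\le|s|$,
$$\log\mathbb Ee^{s(\log X-\mathbb E\log X)}=\log\frac{\Gamma(\nu/2+s)}{\Gamma(\nu/2)}-s\psi(\nu/2)=\frac{s^2}2\psi'(\nu/2+s')\le\frac{4s^2}\nu.\tag{7}$$
The last step uses $\psi'(x)\le2/x$ for $x\ge1$. At level $k$ we have $\nu\ge N_k/2=2^{-k-2}T\ge4$. Applying (7) with $s=-2^{-k-2}\lambda$ and summing gives $\log\mathbb Ee^{\lambda Z}\le2n\lambda^2/T$ for $|\lambda|\le T/4$. Chernoff's bound with $\lambda=\pm zT/(4n)$ gives (5). ∎

### B. Error Bounds for the Backward Regression

It remains to bound $\Delta$. The bound must not depend on the state matrix, because $A_K$ can be exponentially large and ill-conditioned.

In this subsection $A$ is an arbitrary real matrix and
$$y_0=0,\qquad y_{j+1}=Ay_j+w_j.$$
The matrix $S$ is the residual matrix of $y_j$ on $y_{j+1}$, $0\le j<M$. One direction is deterministic.

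**Lemma 2.** *For every sequence $w_0,\dots,w_{M-1}$,*
$$e^{2h(A)}\det(S/M)\le\Big(\frac1{nM}\sum_{j<M}\|w_j\|^2\Big)^n.$$

*Proof.* For $t\ge1$ let $W_t=\sum_{s<t}A^s(A^s)^\top$, $P_t=W_t^{-1}$ and $D_t=P_t+A^\top A$. From $W_{t+1}=I+AW_tA^\top$ we get
$$P_{t+1}=I-AD_t^{-1}A^\top,\qquad\det D_t=\det W_{t+1}/\det W_t.$$
Expanding the squares then shows that, for all $y,y'$,
$$y^\top P_ty+\|y'-Ay\|^2=\|D_t^{1/2}(y-D_t^{-1}A^\top y')\|^2+y'^\top P_{t+1}y'.\tag{8}$$

The matrices $P_t$ decrease to some $P\succeq0$, so $D_t\to D=P+A^\top A$. By Weyl's inequality between products of singular values and of eigenvalues,
$$\prod_{s=1}^t\det D_s=\det W_{t+1}\ge\det\big(I+A^t(A^t)^\top\big)\ge e^{2th(A)}.$$
Hence $\det D\ge e^{2h(A)}$, and we may let $t\to\infty$ in (8). Summing the limiting identity over the pairs $(y_j,y_{j+1})$, and using $y_0=0$, gives
$$\mathrm{tr}(DS)\le\sum_{j<M}\|D^{1/2}(y_j-D^{-1}A^\top y_{j+1})\|^2\le\sum_{j<M}\|w_j\|^2.$$
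The claim follows from $\det(DS)\le(\mathrm{tr}(DS)/n)^n$. ∎

For the other direction we must rule out overfitting. We use the following form of Warren's theorem.

**Lemma 3** ([22], [23]). *Let $m\ge d$. As their argument ranges over $\mathbb R^d$, any $m$ real polynomials of degree at most $g$ take at most $(8egm/d)^d$ sign patterns in $\{-1,0,1\}^m$.*

**Lemma 4.** *Let the $w_j$ be independent $\mathcal N(0,I)$ vectors, and let $M\ge\kappa_0n$ with $\kappa_0$ sufficiently large. With probability at least $1-e^{-M/15000}$,*
$$-\tfrac12\log\det(S/M)\le h(A)+13n.$$

*Proof.* Let $F$ be the least-squares coefficient, and set $L_0=(S/M)^{-1/2}$ and $L_1=-L_0F$. We must bound $\log\det L_0$. The normalized residuals $r_j=L_0y_j+L_1y_{j+1}$ satisfy
$$\sum_{j<M}r_jr_j^\top=MI.\tag{9}$$

*Step 1: Passage to the frequency domain.* Let $\mathcal Z$ consist of the $M$th roots of unity that have positive imaginary part and are not eigenvalues of $A$. Its size satisfies $m\ge M/2-1-n\ge M/3$.

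Write $\tilde y(z)=M^{-1/2}\sum_{j<M}z^{-j}y_j$, and define $\tilde w$ and $\tilde r$ in the same way. The vectors $\tilde w(z)$, $z\in\mathcal Z$, are independent standard circular complex Gaussians. With $b_*=y_M/\sqrt M$, the transform of $(y_{j+1})_j$ is $z(\tilde y(z)+b_*)$. Thus $\tilde w(z)=(zI-A)\tilde y(z)+zb_*$, and
$$\tilde r(z)=\Phi(z)\big(\tilde w(z)-zb_*\big)+zL_1b_*,\qquad\Phi(z)=(L_0+zL_1)(zI-A)^{-1}.\tag{10}$$

*Step 2: A uniform small-ball bound.* The quantities $L_0,L_1,b_*$ depend on the noise, so we replace them by free parameters, one row at a time. For $\vartheta=(a,a',b)\in\mathbb R^{3n}$, define
$$\phi_z(\vartheta)=(a+za')^\top(zI-A)^{-1},\qquad g_z(\vartheta)=\phi_z(\vartheta)\big(\tilde w(z)-zb\big)+z\,a'^\top b.$$
Put $\theta=1/100$. Let $I_z(\vartheta)$ be the indicator of the event
$$|g_z(\vartheta)|^2-\theta\|\phi_z(\vartheta)\|^2<0.\tag{11}$$
A standard complex Gaussian has density at most $1/\pi$, so $\mathbb EI_z(\vartheta)\le\theta$ for each fixed $\vartheta$.

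For fixed noise, the left side of (11) is a real polynomial in $\vartheta$ of degree at most four. By Lemma 3, the vector $(I_z(\vartheta))_{z\in\mathcal Z}$ takes at most $(32em/(3n))^{3n}$ values. The processes $I_z(\cdot)$ are independent. Symmetrization and the maximal inequality for finitely many Rademacher sums [24] therefore give
$$\mathbb E\sup_\vartheta\sum_{z\in\mathcal Z}I_z(\vartheta)\le\theta m+2\sqrt{6mn\log\frac{32em}{3n}}\le2\theta m$$
when $\kappa_0$ is large enough.

Changing one $\tilde w(z)$ changes the supremum by at most one. By the bounded differences inequality [24], with probability at least $1-e^{-2\theta^2m}\ge1-e^{-M/15000}$,
$$\sum_{z\in\mathcal Z}I_z(\vartheta)\le3\theta m\qquad\text{for all }\vartheta.\tag{12}$$
The rest of the proof is deterministic and assumes (12).

*Step 3: A bound on $\det\Phi$ at most frequencies.* Fix $v\in\{-1,1\}^n$ and take $\vartheta=(L_0^\top v,L_1^\top v,b_*)$. By (10), $\phi_z=v^\top\Phi(z)$ and $g_z=v^\top\tilde r(z)$. Parseval's identity and (9) give $\sum_{z\in\mathcal Z}|g_z|^2\le Mn\le3mn$. So at most $\theta m$ frequencies have $|g_z|^2>3n/\theta$. Together with (12), this shows that
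$$\#\{z\in\mathcal Z:\|v^\top\Phi(z)\|^2>3n/\theta^2\}\le4\theta m\qquad\text{for every }v.\tag{13}$$

Now draw $v$ uniformly. The positive semidefinite quadratic form $\|v^\top\Phi(z)\|^2$ has mean $\|\Phi(z)\|_F^2$ and second moment at most $3\|\Phi(z)\|_F^4$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Averaging (13) over $v$ shows that at most $48\theta m=0.48m$ frequencies have $\|\Phi(z)\|_F^2>6n/\theta^2$. At all the others,
$$|\det\Phi(z)|\le\big(\|\Phi(z)\|_F^2/n\big)^{n/2}\le245^n.$$

Let $G(z)=\det(L_0+zL_1)$. On the unit circle, $|\det(zI-A)|\le2^ne^{h(A)}$. Hence at least $0.52m$ points of $\mathcal Z$ satisfy
$$|G(z)|\le490^ne^{h(A)}.\tag{14}$$

*Step 4: From the circle to the origin.* Write $G(z)=\det L_0\prod_i(1-z/\zeta_i)$, with at most $n$ roots $\zeta_i\ne0$. For $|z|=1$, let $\varphi\in[0,\pi]$ be the angle between $z$ and $\zeta_i$, and let $\varrho=1/|\zeta_i|$. Then
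$$|1-z/\zeta_i|^2=(1-\varrho)^2+4\varrho\sin^2(\varphi/2)\ge\sin^2(\varphi/2)\ge(\varphi/\pi)^2.$$
Order the $M$th roots of unity by their angle to $\zeta_i$. The one in position $j+1$ has $\varphi\ge j\pi/M$. So the nonnegative numbers $\log(\pi/\varphi)$, summed over all but the first, total at most $\sum_{j=1}^{M-1}\log(M/j)\le M$.

From the points satisfying (14), delete the first root of unity in each of these orderings. At least $0.52m-n\ge M/6$ points remain. By averaging, one of them satisfies $|G(z)|\ge e^{-6n}\det L_0$. Combining this with (14),
$$\log\det L_0\le h(A)+(6+\log490)n\le h(A)+13n.\qquad∎$$

### C. Estimation Error Bounds

We take $\kappa_0\ge15000$ from now on.

**Theorem 1.** *Let $\delta\in(0,1)$, and run Algorithm 1 with $M\ge\kappa_0(n+\log(4/\delta))$. For every $A\in\mathbb R^{n\times n}$ and $\Sigma\succ0$, with probability at least $1-\delta$,*
$$|\hat h-h(A)|\le\sqrt{\frac{8n\log(4/\delta)}T}+\frac{13nM}T=:f_1.\tag{15}$$
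*Moreover, along any sequence with $M\ge\kappa_0n$, $M\to\infty$ and $nM^2/T\to0$,*
$$\sqrt{2T/n}\,\big(\hat h-h(A)\big)\to\mathcal N(0,1)$$
*in distribution, uniformly over all $A$ and $\Sigma$.*

*Proof.* Put $y_j=\Sigma_K^{-1/2}x^K_j$. This trajectory has standard Gaussian noise and a state matrix similar to $A_K$. Its residual matrix is $S'=\Sigma_K^{-1/2}S\Sigma_K^{-1/2}$, so
$$\Delta=-\tfrac12\log\det(S'/M)-h(A_K).$$
The noise energy of this trajectory is $\chi^2_{nM}$, and it exceeds $2nM$ with probability at most $e^{-nM/8}$. Lemmas 2 and 4 therefore give
$$-\tfrac n2\log2\le\Delta\le13n$$
outside an event of probability at most $2e^{-M/15000}\le\delta/2$. Apply (5) with $z=\sqrt{8n\log(4/\delta)/T}\le n$. Then (4) gives (15).

For the limit, the same bound on $\Delta$ shows that $\sqrt{2T/n}\,M\Delta/T\to0$ in probability, uniformly in $A$ and $\Sigma$. The law of $Z$ depends on neither. Fix $\tau\in\mathbb R$ and take $\lambda=\tau\sqrt{2T/n}$. By (7) and $x\psi'(x)\to1$, the contribution of each fixed level $k$ to $\log\mathbb Ee^{\lambda Z}$ tends to $2^{-k-2}\tau^2$. Once $|\lambda|\le T/4$, every level contributes at most eight times this amount. Since $K\to\infty$, dominated convergence gives $\log\mathbb Ee^{\lambda Z}\to\tau^2/2$. ∎

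**Corollary 1.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. One trajectory of length*
$$T\ge\kappa_1\Big(\frac{n^2}\epsilon+\frac{n\log(1/\delta)}{\epsilon^2}\Big)\tag{16}$$
*suffices to obtain $|\hat h-h(A)|\le\epsilon$ with probability at least $1-\delta$, for every $A$.*

*Proof.* Let $M_0=\lceil\kappa_0(n+\log(4/\delta))\rceil$. For large $\kappa_1$ we have $T\ge M_0$. Take the largest $K$ with $M=\lfloor T/2^K\rfloor\ge M_0$. Then $M<2M_0$ and $2^KM\ge T/2$. Apply (15) to the first $2^KM$ steps. ∎

We have not optimized the constants, and $\kappa_0=2\cdot10^7$ is admissible. This large value enters only through Lemma 4. Certifying stabilizability needs only an upper bound on $h(A)$, which comes from Lemmas 1 and 2. Already for $M\ge8(n+\log(4/\delta))$, they give
$$h(A)\le\hat h+\sqrt{8n\log(4/\delta)/T}+0.35\,nM/T$$
with probability at least $1-\delta$.

## IV. Finite-Sample-Based Stabilizability Test for NCSs

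### A. The Test and Its Sample Complexity

If $c$ is known, condition (2) is tested by comparing $\hat h$ with $c$. Algorithm 2 treats condition (3) when the channel is unknown as well.

---

**Algorithm 2** Finite-Sample-Based Stabilizability Test

**Require:** $\hat h$ and $f_1$ from Theorem 1, a level $\delta_q\in(0,1)$, and $N_q$ channel samples $\gamma_t$

1. Compute the sample mean $\hat q$ and $f_2=\sqrt{\log(2/\delta_q)/(2N_q)}$.
2. If $1-\hat q+f_2<e^{-2(\hat h+f_1)}$, return "(3) holds".
3. If $1-\hat q-f_2>e^{-2(\hat h-f_1)}$, return "(3) fails".
4. Otherwise return "undetermined".

---

**Theorem 2.** *For every $A$ and $q$, the following hold with probability at least $1-\delta-\delta_q$. Algorithm 2 makes no false assertion. If the margin is at least $\epsilon\in(0,1]$ and*
$$f_1\le\epsilon/4,\qquad f_2\le(1-q)\epsilon/4,\tag{17}$$
*then it returns the correct answer.*

*Proof.* By Theorem 1 and Hoeffding's inequality, $|\hat h-h(A)|\le f_1$ and $|\hat q-q|\le f_2$ with the stated probability. On this event, the inequalities in Steps 2 and 3 imply the assertions returned.

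Now assume (17). If $h(A)\le c-\epsilon$, then
$$1-\hat q+f_2\le(1-q)(1+\epsilon/2)<(1-q)e^{\epsilon}\le e^{-2(\hat h+f_1)}.$$
If $h(A)\ge c+\epsilon$, then
$$1-\hat q-f_2\ge(1-q)(1-\epsilon/2)>(1-q)e^{-\epsilon}\ge e^{-2(\hat h-f_1)}.\qquad∎$$

Condition (17) requires a trajectory length of the order (16), together with $8(1-q)^{-2}\epsilon^{-2}\log(2/\delta_q)$ channel samples.

### B. Lower Bounds

We now show that (16) cannot be improved, even if $c$ and $\Sigma=I$ are known. A *test* is any procedure, possibly randomized, that chooses inputs causally and then decides (2). Its *error at margin $\epsilon$* is the supremum, over all $(A,B)$ with $|h(A)-c|\ge\epsilon$, of the probability that it does not return the correct answer.

We use the following consequence of the data processing inequality. For probability laws $\mu,\nu$ and any event $E$,
$$\mu(E)\log\frac1{\nu(E)}\le\mathrm{KL}(\mu\|\nu)+\log2.\tag{18}$$

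The term $n\log(1/\delta)/\epsilon^2$ arises because one trajectory says little about the multiplicity of an unstable eigenvalue. Let $a=e^\alpha$ with $\alpha>0$. Consider two laws for an autonomous planar trajectory of length $T$ with standard Gaussian noise:

- Under $\mathbb P_+$, the state matrix is $aI$. Its entropy is $2\alpha$.
- Under $\mathbb P_-$, it is $avv^\top+a^{-1}(I-vv^\top)$, where $v$ is a uniformly random unit vector. Its entropy is $\alpha$.

**Lemma 5.** *For all $\alpha>0$ and $T\ge1$,*
$$\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\omega(\alpha):=2^{-10}e^{-10T\alpha^2}.$$

*Proof.* Define $\mathbb Q$ like $\mathbb P_-$, but with noise variance $a^{-2}$ in the direction $v_\perp$ orthogonal to $v$. By convexity,
$$\mathrm{KL}(\mathbb Q\|\mathbb P_-)\le\tfrac T2(a^{-2}-1+2\alpha)\le T\alpha^2.$$
The scalar identity
$$a^2(y'-y/a)^2=(y'-ay)^2+(a^2-1)(y'^2-y^2)$$
telescopes along the coordinate $v_\perp^\top x_t$. Hence
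$$\frac{d\mathbb Q}{d\mathbb P_+}=a^T\,\mathbb E_v\exp\big(-\tfrac12(a^2-1)(v_\perp^\top x_T)^2\big).$$

Write $x_T=\sqrt{(a^{2T}-1)/(a^2-1)}\;g$, so that $g\sim\mathcal N(0,I)$ under $\mathbb P_+$. The sine of the angle between $v$ and $g$ has modulus at most $a^{-T}$ with probability at least $\frac2\pi a^{-T}$ over $v$. Therefore
$$\frac{d\mathbb Q}{d\mathbb P_+}\ge\frac2\pi e^{-1/2}>\frac13\ \text{ on }\{\|g\|\le1\},\qquad\mathbb P_+(\|g\|\le1)>0.39.\tag{19}$$

It suffices to show that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\omega(\alpha)$ for every event $E$. This is clear if $\mathbb P_+(E)\ge0.09$. Otherwise (19) gives $\mathbb Q(E^c)\ge0.1$, and (18) gives $\mathbb P_-(E^c)\ge\omega(\alpha)$. ∎

**Theorem 3.** *Let $n\ge3$, $c>0$ and $0<\epsilon\le\min\{1,c^2\}/400$.*

*(a) Every test that uses $N$ trajectories of length $T\le(n-1)^2/(400\epsilon)$ has error at least $\frac12-2^{-n}\sqrt N$ at margin $\epsilon$.*

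*(b) Every test that uses one trajectory, of any length $T$, has error at least $\kappa_2\exp(-\kappa_3\epsilon^2T/n)$ at margin $\epsilon$.*

*Proof.* We take $B=0$, so the inputs have no effect.

(a) Put $d=n-1$, $\eta=36\epsilon/d\le1$ and $\bar T=d^2/(400\epsilon)\ge d$. Let $U$ be the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere. Define
$$A^{(0)}=\mathrm{diag}(I+U,\ e^{c-\epsilon}),\qquad A^{(1)}=\mathrm{diag}(I+U+\eta^de_de_1^\top,\ e^{c-\epsilon}).$$
Then $h(A^{(0)})=c-\epsilon$. The first block of $A^{(1)}$ has eigenvalues $1+\eta z$ with $z^d=1$. At least $d/6$ of these $z$ have real part at least $1/2$, and each contributes at least $\log(1+\eta/2)\ge\eta/3$ to the entropy. So $h(A^{(1)})\ge c+\epsilon$.

For one trajectory, the divergence of the law under $A^{(0)}$ from the law under $A^{(1)}$ is
$$\frac{\eta^{2d}}2\sum_{t<T}\mathbb E_{A^{(0)}}(e_1^\top x_t)^2=\frac{\eta^{2d}}2\sum_{t<T}\sum_{s<t}\sum_{j<d}\binom sj^2.\tag{20}$$
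Each binomial coefficient is at most $\bar T^{d-1}/(d-1)!$. Using $d!\ge(d/e)^d$, we bound (20) by
$$\frac{d^3}2\Big(\frac{e\eta\bar T}d\Big)^{2d}\le\frac{d^3}2\,16^{-d}\le4^{-d}.$$
By Pinsker's inequality, the laws of $N$ trajectories are within $2^{-d}\sqrt N$ in total variation. This proves (a).

(b) By (a), we may assume $T>\bar T$. Put $J=\lfloor(n-1)/2\rfloor\ge n/4$, and let $\alpha$ be either $T^{-1/2}$ or $2\epsilon/J$, as chosen below. In both cases $\frac32J\alpha\le15\sqrt\epsilon\le c$.

Draw independent fair signs $\xi_1,\dots,\xi_J$ and build a block diagonal $A$. Its $i$th planar block is drawn independently as under $\mathbb P_{\xi_i}$. Append the scalar block $\exp(c-\frac32J\alpha)$, and a zero if $n$ is even. Then
$$h(A)=c+\frac\alpha2\sum_{i=1}^J\xi_i.$$
It suffices to bound from below the probability, under this prior, that the margin is at least $\epsilon$ and the answer is wrong. We may assume that the test always gives one of the two answers.

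Let $\omega=\omega(\alpha)$. By Lemma 5, there are laws $\mathbb P_0$ and $\mathbb P'_\pm$ with $\mathbb P_\pm=\omega\mathbb P_0+(1-\omega)\mathbb P'_\pm$. So the signs and the data can be generated as follows. Each planar block is declared *hidden* with probability $\omega$, independently of everything else. A hidden block draws its trajectory from $\mathbb P_0$, and any other block from $\mathbb P'_{\xi_i}$. Given the data, the hidden set and the other signs, the hidden signs are still independent and fair.

Put $r=2\epsilon\sqrt T$ and $\omega_0=2^{-10}e^{-10}$.

*Case 1: $r+4\sqrt J\le\omega_0J/2$.* Take $\alpha=T^{-1/2}$, so that $\omega=\omega_0$ and $\alpha r/2=\epsilon$. The case assumption implies $\omega_0J\ge16$. By Chebyshev's inequality, the following two events hold together with probability at least $1/2$: the number $J'$ of hidden blocks is at least $\omega_0J/2$, and the sum of the other signs has modulus at most $2\sqrt J$.

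On these events, the test errs at margin $\epsilon$ whenever the hidden signs sum to at least $r+2\sqrt J$ in the direction opposite to its answer. Call this last event $E$. Tilt the hidden signs to have mean $\tau=(r+4\sqrt J)/J'\le1$ in that direction. Under the tilted law, $E$ has probability at least $3/4$, again by Chebyshev's inequality. The divergence of the tilted law from the fair one is at most
$$J'\tau^2\le\frac{16}{\omega_0}\Big(\frac{\epsilon^2T}J+4\Big).$$
Now (18) and $J\ge n/4$ give the claim.

*Case 2: $r+4\sqrt J>\omega_0J/2$.* Squaring gives $J<32\,\omega_0^{-2}(\epsilon^2T/J+4)$. Take $\alpha=2\epsilon/J$. The test errs at margin $\epsilon$ if all planar blocks are hidden and all signs oppose its answer. This has probability
$$(\omega/2)^J=2^{-11J}e^{-40\epsilon^2T/J}.$$
The bound on $J$ gives the claim. ∎

**Corollary 2.** *Let $n$, $c$ and $\epsilon$ be as in Theorem 3, and let $\delta$ be below a universal constant. The shortest trajectory from which (2) can be decided at margin $\epsilon$, with error at most $\delta$, has length*
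$$\Theta\Big(\frac{n^2}\epsilon+\frac{n\log(1/\delta)}{\epsilon^2}\Big),$$
*with universal implied constants. The same holds for estimating $h(A)$ within $\epsilon\le1/800$ with confidence $1-\delta$.*

*Proof.* The upper bounds follow from Corollary 1, used at accuracy $\epsilon/2$ for the test. Let $\delta\le\min\{1/4,\kappa_2^2\}$. Theorem 3(a) with $N=1$ forces $T>(n-1)^2/(400\epsilon)$. Theorem 3(b) forces $T\ge n\log(1/\delta)/(2\kappa_3\epsilon^2)$. Finally, an estimator with accuracy $\epsilon$ gives a test for $c=1$ at margin $2\epsilon$. ∎

**Remark 1.** Theorem 3 remains true, at margin $\epsilon/2$, if the plant is known to be controllable, even from a single input. Controllable pairs are dense and $h$ is continuous. For a fixed test, the density of the data is pointwise continuous in $(A,B)$, so its law is continuous in total variation by Scheffé's lemma.

**Remark 2.** Some knowledge of the noise is necessary. By (19), $\int\min\{d\mathbb P_+,d\mathbb Q\}\ge0.13$ for all $\alpha$ and $T$, while the entropies under these two laws differ by $\alpha$. So if $\Sigma$ is entirely unknown, no trajectory length gives a uniform error bound at confidence $0.95$.

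**Remark 3.** Algorithm 1 lets the state become large. Some such cost is unavoidable. The left side of (20) is the divergence for any common $B$ and any feedback law, and it adds up over resets. Hence every experiment with error at most $1/4$ must, under $A^{(0)}$, have total energy
$$\mathbb E\sum_t\|x_t\|^2\ge\Big(\frac{n-1}{36\epsilon}\Big)^{2(n-1)}.$$

## V. Examples

The values below come from closed-form expressions, not from simulation.

First, let $A=2I$ and $\Sigma=I$, a plant for which least squares is inconsistent when $n\ge2$. The state explodes along one random direction, so its growth rate reveals only $\log2$ of the entropy $n\log2$. The midpoint covariances are
$$V_k=\frac{4^{2^k}-1}{3(4^{2^k}+1)}\,I,$$
and they register all $n$ unstable modes. The partial sums of $-\sum_k2^{-k-2}\log\det V_k$ in (6) are $0.402n$, $0.555n$, $0.624n$, $0.659n,\dots$, with limit $n\log2\approx0.693n$.

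Next, consider a lossy actuator link with
$$A=\begin{bmatrix}1.2&0.1\\0&1.2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad q=0.4.$$
The necessary condition based on the spectral radius, $q>1-1.2^{-2}\approx0.306$, holds. The plant is nevertheless not stabilizable over this link, since (3) requires $q>1-1.2^{-4}\approx0.518$. Theorem 2 applies with margin about $0.109$.

Finally, take the $20\times20$ Jordan block with eigenvalue $1$, and put $10^{-20}$ in its lower left corner. The eigenvalues become $1+0.1z$ with $z^{20}=1$. The entropy rises from $0$ to about $0.64$, and the reception rate required by (3) rises from $0$ to about $0.72$. The same bound (15) holds for both matrices.

## VI. Conclusion

We determined, up to universal constants, the sample complexity of estimating the topological entropy of a linear Gaussian system and of testing the stabilizability conditions that depend on it. Although the entropy is only Hölder continuous of order $1/n$ in the state matrix, one trajectory determines it at the rate $\sqrt{n/T}+n^2/T$, uniformly over all matrices. Two-sided bounds for non-Gaussian noise and for output measurements remain open.
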